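# Sharp Stability of Lagrange Multipliers in Convex Programs with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

Consider a convex program with $C^{2,\alpha}$ data, $0\le\alpha\le1$, that has a compact set of solutions and satisfies the quadratic growth condition (and the Slater condition, if there are constraints). A smooth, possibly nonconvex, perturbation of size $\theta$ may move the solutions by $\theta^{1/2}$. We show that the multipliers of nearby stationary points stay within $O(\theta^{q})$ of the original set of multipliers, where $q=\max\{3/4,\ 1/2+\alpha/(1+\alpha)\}$, and we construct examples showing that this exponent is the best possible for every $\alpha$. Thus quadratic growth guarantees upper Lipschitz stability of multipliers for $C^{2,1}$ data, but in no class $C^{2,\alpha}$ with $\alpha<1$.

Keywords: Convexity, quadratic growth, Lagrange multipliers, Hölder stability, error bounds, multiple solutions.

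## 1. Introduction

Under a constraint qualification, quadratic growth ensures that a perturbation of size $\theta$ moves the solution of a nonlinear program by $O(\theta^{1/2})$. Hoffman's lemma [6] then gives the same estimate for the distance from the new multipliers to the old set of multipliers (see [2, Chapter 4]).

Lipschitz estimates are classically obtained from stronger hypotheses. These include a second order condition at every multiplier [11], at the reference multiplier [4], or over the multipliers selected by the perturbation [12]. A joint Lipschitz estimate for the solution and the multiplier holds exactly when the reference multiplier is noncritical [7]. Conic versions of this result are given in [10, 15].

For convex programs with multiple solutions, Bonnans and Ioffe [1] characterized both quadratic growth and a strong quadratic growth condition. The latter yields Lipschitz stability of solutions under nonconvex perturbations. We ask how much of this stability survives when only ordinary quadratic growth is assumed.

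Following [1], we first minimize
$$f(x):=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbb R^n,$$
where the $f_i$ are convex. The set $S:=\operatorname{argmin}f$ is assumed nonempty and compact, and we normalize so that $\min f=0$. The growth condition reads
$$\exists\beta>0:\quad f(x)\ge\beta\operatorname{dist}(x,S)^2\quad\text{for all $x$ near }S.\tag{QGC}$$
A function is of class $C^{2,\alpha}$ if it is $C^2$ and its Hessian is $\alpha$-Hölder on bounded sets, so that $C^{2,0}=C^2$. Put
$$p(\alpha):=\frac12+\frac{\alpha}{1+\alpha},\qquad q(\alpha):=\max\Big\{\frac34,\ p(\alpha)\Big\}.$$
For convex $C^{2,\alpha}$ data satisfying (QGC), the best possible exponents of stability are as follows. The first line is classical, and the other two are the subject of this paper.

| Quantity | $C^2$ | $C^{2,\alpha}$ | $C^{2,1}$ |
|---|---|---|---|
| Displacement of the solution from $S$ | $1/2$ | $1/2$ | $1/2$ |
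| Its image under the Hessian of the Lagrangian | $1/2$ | $p(\alpha)$ | $1$ |
| Distance to the set of multipliers | $3/4$ | $q(\alpha)$ | $1$ |

The exponent for multipliers is constant for $\alpha\le1/3$ and increases afterwards. The estimates hold near critical multipliers too, where the joint estimate of [7] fails. To our knowledge, only the exponent $1/2$ was previously available under these assumptions. If a single $f_i$ is allowed to be nonconvex, $1/2$ cannot be improved.

The estimates (Theorem 2.2) and the matching lower bounds (Theorem 2.3) are stated in section 2 and proved in sections 5 and 6. Section 3 treats parametric problems and shows that convexity and growth are both needed. Section 4 contains the two tools behind the estimates, one of which is a second order counterpart of the uniform regularity theorem [1, Theorem 4.1]. Constrained problems are considered in section 7.

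## 2. Exponents of stability

Let $\mathcal S^m$ be the standard simplex of $\mathbb R^m$, and set
$$\mathcal L(x,\lambda):=\sum_{i=1}^m\lambda_if_i(x),\qquad I:=\{i: f_i=0\text{ on }S\}.$$
A Lagrange multiplier at $x$ is a vector $\lambda\in\mathcal S^m$ that is supported by the indices active at $x$ and satisfies $\nabla_x\mathcal L(x,\lambda)=0$. We use the following known facts.

**Proposition 2.1.** ([1, section 2]; see also [9]) *Let the $f_i$ be convex and $C^1$. If $\bar x\in\operatorname{ri}S$, then $f_j(\bar x)<0$ for all $j\notin I$. For $i\in I$, the gradient $\nabla f_i$ has a constant value $a_i$ on $S$. At every point of $S$, the set of Lagrange multipliers is*
$$\Lambda=\Big\{\lambda\in\mathcal S^m:\ \lambda_j=0\ \ (j\notin I),\ \ \sum_{i\in I}\lambda_ia_i=0\Big\}.$$

To treat all perturbations at once, we call a pair $(x,\lambda)\in\mathbb R^n\times\mathcal S^m$ *$\theta$-stationary* if
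$$\|\nabla_x\mathcal L(x,\lambda)\|\le\theta,\qquad f_i(x)\ge f(x)-\theta\ \text{ whenever }\lambda_i>0.$$

**Theorem 2.2.** *Let the $f_i$ be convex and of class $C^{2,\alpha}$, $0\le\alpha\le1$. Assume that $S$ is nonempty and compact and that* (QGC) *holds. Then there exist $K,\theta_0>0$ with the following property. If $0<\theta\le\theta_0$, the pair $(x,\lambda)$ is $\theta$-stationary, and $u$ is the projection of $x$ onto $S$, then*
$$\|x-u\|\le K\theta^{1/2},\tag{2.1}$$
$$\sum_{i=1}^m\lambda_i\|\nabla^2f_i(u)(x-u)\|\le K\theta^{p(\alpha)},\tag{2.2}$$
$$\operatorname{dist}(\lambda,\Lambda)\le K\theta^{q(\alpha)}.\tag{2.3}$$

The lower bounds need only exact solutions of the *canonically perturbed* problems
$$\min_x\ \max_{1\le i\le m}\big(f_i(x)-\theta b_i\big)-\theta\,v\cdot x,\tag{2.4}$$
where $b\in\mathbb R^m$ and $v\in\mathbb R^n$ are fixed. A solution of (2.4) and an associated multiplier form an $O(\theta)$-stationary pair.

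**Theorem 2.3.** *In each of the two cases below there exist convex $C^{2,\alpha}$ functions $f_1,f_2,f_3$ on $\mathbb R^n$ satisfying* (QGC) *with $S=\{0\}$, vectors $b,v$, and positive numbers $\theta_k\to0$, such that* (2.4) *with $\theta=\theta_k$ has a unique solution $x^k$ and a unique multiplier $\lambda^k$. They satisfy $\|x^k\|\ge\theta_k^{1/2}$ and the stated inequality.*

(i) *For $0\le\alpha<1$ and $n=2$:*
$$\operatorname{dist}(\lambda^k,\Lambda)\ge\tfrac15\,\theta_k^{q(\alpha)}.$$

(ii) *For $0<\alpha<1$ and $n=3$:*
$$\|\nabla_x^2\mathcal L(0,\lambda^k)x^k\|\ge\tfrac13\,\theta_k^{p(\alpha)}.$$

The remaining endpoints are immediate. Letting $\alpha\downarrow0$ in (ii) shows that the exponent $p(0)=1/2$ cannot be increased. For $\alpha=1$, the problems $\min_x\,(x^2-\theta x)$ and $\min_x\,(\max(x,-x)-\theta x)$ show that $O(\theta)$ is best possible in (2.2) and (2.3), respectively.

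## 3. Parametric problems

Consider the problems
$$\min_{x\in\mathbb R^n}\ \max_{1\le i\le m}f_i(x,\theta),\qquad\theta\ge0,\tag{$P_\theta$}$$
where $f_i(\cdot,\cdot)$ is $C^2$ and $f_i(\cdot,0)=f_i$. No convexity is required for $\theta>0$.

For $\lambda\in\Lambda$, let $N(\lambda):=\ker\nabla^2_x\mathcal L(u,\lambda)$. By Proposition 4.1 below, this subspace does not depend on $u\in S$.

**Corollary 3.1.** *Under the assumptions of* Theorem 2.2, *let $\theta_k\downarrow0$. Let $x^k$ be a bounded sequence of stationary points of $(P_{\theta_k})$, for instance local solutions, with multipliers $\lambda^k$. Then*
$$\operatorname{dist}(\lambda^k,\Lambda)=O(\theta_k^{q(\alpha)}).$$
*If moreover $\lambda^k\to\lambda^*$, then*
$$\operatorname{dist}\big(x^k,S+N(\lambda^*)\big)=O(\theta_k^{p(\alpha)}).$$

**Proof.** On bounded sets the perturbation changes the functions and their gradients by $O(\theta)$. Hence $(x^k,\lambda^k)$ is $O(\theta_k)$-stationary, and (2.3) gives the first assertion.

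Let $u^k$ be the projection of $x^k$ onto $S$. For large $k$ we have $\lambda^k\ge\lambda^*/2$, so (2.2) gives
$$\nabla_x^2\mathcal L(u^k,\lambda^*)(x^k-u^k)=O(\theta_k^{p(\alpha)}).$$
The matrices $\nabla_x^2\mathcal L(u,\lambda^*)$, $u\in S$, form a compact set and have a common kernel. Their positive eigenvalues are therefore bounded away from zero, and the second assertion follows. □

For $C^{2,1}$ data, then, solutions can fail to be Lipschitz stable only along the kernel of the limiting Hessian. We close this section with three examples in the variables $(s,t)\in\mathbb R^2$.

**Example 3.2.** This failure occurs even when the data are jointly convex in $(x,\theta)$. The function $\max\{s,\ s+t^2-\theta,\ -s\}$ satisfies (QGC) at $\theta=0$, and its set of minima is $\{0\}\times[-\sqrt\theta,\sqrt\theta]$.

By [1, Proposition 3.2], strong quadratic growth fails here. Thus the two growth conditions differ for jointly convex data, contrary to the last remark of [1, section 3]. The reason is that the derivative of the Lagrangian with respect to $\theta$, although constant on $S$, may vary over $\Lambda$.

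**Example 3.3.** Convexity is needed. Minimize
$$\max\{s+st,\ s+t^2-\theta,\ -s\}-\theta t.$$
At $\theta=0$ this function dominates $\max\{|s|,t^2/2\}$. So (QGC) holds with $S=\{0\}$, and $\Lambda=\{\lambda\in\mathcal S^3:\lambda_3=1/2\}$.

For $0<\theta<1$ the function dominates $\frac12(t^2-\theta)^+-\theta t$, whence $(0,\sqrt\theta)$ is a solution. Its multiplier satisfies
$$\lambda_1=\frac{1-\sqrt\theta}{2+\sqrt\theta},\qquad\lambda_2=\frac{\sqrt\theta}2,\qquad\lambda_3-\frac12=\frac{\lambda_1\sqrt\theta}2 .$$
The distance to $\Lambda$ is thus of order $\theta^{1/2}$.

**Example 3.4.** Quadratic growth is needed. For an integer $\nu\ge1$, minimize the convex function
$$\max\{s^2,\ s^2-s+t^{2\nu}\}-\theta t.$$
Here $S=\{0\}$ and $\Lambda=\{(1,0)\}$. For small $\theta>0$ the optimality system is solved by $s=t^{2\nu}$, $\lambda_2=2t^{2\nu}$ and $\theta=4\nu t^{4\nu-1}$. The distance to $\Lambda$ has order $\theta^{2\nu/(4\nu-1)}$. This exponent equals $2/3$ for quadratic data and tends to $1/2$ as $\nu\to\infty$.

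## 4. Studying the Hessians

In this section the $f_i$ are convex and $C^2$, the set $S$ is compact, and (QGC) is not used. We write $H_i(u):=\nabla^2f_i(u)$. The first observation is elementary and resembles a classical property of the rulings of developable hypersurfaces [5].

**Proposition 4.1.** *For $i\in I$, the kernel of $H_i(u)$ does not depend on $u\in S$.*

**Proof.** By Proposition 2.1,
$$Q(u,d):=d\cdot H_i(u)d=\lim_{\tau\downarrow0}2\tau^{-2}\big(f_i(u+\tau d)-\tau a_i\cdot d\big).$$
As a limit of convex functions, $Q$ is jointly convex on $S\times\mathbb R^n$. Suppose that $Q(u,d)=0$, and let $u'\in S$ and $0<\tau<1$. Then
$$0\le\tau^2Q\big((1-\tau)u'+\tau u,\ d\big)\le(1-\tau)Q(u',0)+\tau Q(u,d)=0.$$
Dividing by $\tau^2$ and letting $\tau\downarrow0$, we obtain $Q(u',d)=0$. Since the Hessians are positive semidefinite, this proves the claim. □

For fixed matrices, the next result is essentially the boundedness of scaled projections of Stewart [13] and Todd [14], extended to sums of semidefinite weights by Forsgren and Sporre [3]. Proposition 4.1 makes the bound uniform over $S$.

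**Theorem 4.2.** *Let $\Pi$ be the orthogonal projector onto a subspace $W$ of $\mathbb R^n$. There exists $\gamma>0$ such that*
$$\sum_{i\in I}\lambda_i\|H_i(u)z\|\le\gamma\,\Big\|\Pi\sum_{i\in I}\lambda_iH_i(u)z\Big\|,\qquad\forall u\in S,\ \forall z\in W,\ \forall\lambda\ge0.$$

**Proof.** *Step 1.* Fix $i\in I$. The matrices $H_i(u)$, $u\in S$, have a common range. If this range is nonzero, they form a compact set of positive definite operators on it. In the space of symmetric operators on that range, each of them is interior to a simplex with positive definite vertices, and finitely many such simplices cover the set.

Diagonalizing all the vertices, for all $i$, we obtain fixed vectors $c_1,\dots,c_N$ such that
$$H_i(u)=\sum_{l=1}^N\omega_{il}(u)\,c_lc_l^T,\qquad\omega_{il}(u)\ge0,\quad i\in I,\ u\in S.$$

*Step 2.* Put $H:=\sum_{i\in I}\lambda_iH_i(u)$ and $y_l:=\big(\sum_{i\in I}\lambda_i\omega_{il}(u)\big)\,c_l\cdot z$. Then
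$$Hz=\sum_ly_lc_l,\qquad\sum_{i\in I}\lambda_i\|H_i(u)z\|\le\sum_l|y_l|\,\|c_l\|.\tag{4.1}$$
As $z$ runs over $W$, the vector $(\operatorname{sign}c_l\cdot z)_l$ takes finitely many values in $\{-1,0,1\}^N$. Choose a finite set $Z\subset W$ realizing all of them. Let $\kappa>0$ be a lower bound for the nonzero numbers $|c_l\cdot z'|$, $z'\in Z$.

If $z'\in Z$ has the same signs as $z$, then
$$\|z'\|\,\|\Pi Hz\|\ge z'\cdot Hz=\sum_l|y_l|\,|c_l\cdot z'|\ge\kappa\sum_l|y_l|.$$
Together with (4.1), this gives the result. □

The second tool improves Taylor's formula for the gradient of a convex function along a segment on which the function is nearly affine. The interplay of convexity with regularity beyond $C^2$ is familiar from Kiselman's work on marginal functions [8].

**Lemma 4.3.** *Let $\varphi$ be convex and $C^2$, and let $0\le\alpha\le1$. Assume that $\nabla^2\varphi$ is $\alpha$-Hölder with constant $M$ on the ball of center $u$ and radius $2\|d\|$. Put $B:=\varphi(u+d)-\varphi(u)-\nabla\varphi(u)\cdot d$. Then*
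$$\|\nabla\varphi(u+d)-\nabla\varphi(u)-\nabla^2\varphi(u)d\|\le\frac By+2M\|d\|\,y^\alpha,\qquad\forall y>0.$$

**Proof.** We may assume that $u=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Set $H:=\nabla^2\varphi(0)$. The left-hand side is at most $M\|d\|^{1+\alpha}$, which settles the case $y\ge\|d\|$.

Let $y<\|d\|$, let $e$ be a unit vector, and put $h(\tau):=\varphi(d+\tau e)-\varphi(\tau e)$. Convexity gives
$$h(y)\ge\nabla\varphi(ye)\cdot d\ge y\,e\cdot Hd-M\|d\|\,y^{1+\alpha}.$$
On the other hand, $h(0)=B$, $h'(0)=e\cdot\nabla\varphi(d)$, and $|h''|\le M\|d\|^\alpha$ on $[0,y]$. Since $\|d\|^\alpha y\le\|d\|y^\alpha$, it follows that
$$h(y)\le B+y\,e\cdot\nabla\varphi(d)+M\|d\|\,y^{1+\alpha}.$$
Compare the two inequalities, divide by $y$, and maximize over $e$. □

## 5. Proof of Theorem 2.2

Put $d:=x-u$ and $p:=p(\alpha)\le1$. The constants in $O(\cdot)$ do not depend on $x$, $\lambda$ or $\theta$.

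*Step 1. Location of $x$.* Let (QGC) hold within distance $\delta\le1$ of $S$. Convexity of $f$ along $[u,x]$ gives $f(x)\ge\beta\|d\|\min(\|d\|,\delta)$. Also
$$f(x)-\theta\le\mathcal L(x,\lambda)\le\mathcal L(u,\lambda)+\theta\|d\|\le\theta\|d\|.$$
For small $\theta$ these inequalities exclude $\|d\|\ge\delta$. Hence $\beta\|d\|^2\le f(x)\le2\theta$, which proves (2.1). Furthermore,
$$-\theta\le f_i(x)\le2\theta\quad\text{whenever }\lambda_i>0.\tag{5.1}$$

*Step 2. Reduction to the indices in $I$.* Fix $\bar x\in\operatorname{ri}S$. By convexity and (5.1),
$$\sum_{j\notin I}\lambda_j|f_j(\bar x)|=-\mathcal L(\bar x,\lambda)\le-\mathcal L(x,\lambda)+\theta\|\bar x-x\|\le\theta(1+\|\bar x-x\|).$$
So $\lambda_j=O(\theta)$ for $j\notin I$. Define
$$J:=\{i\in I:\lambda_i>0\},\qquad\varphi:=\sum_{i\in J}\lambda_if_i,\qquad w:=\nabla\varphi(u)=\sum_{i\in J}\lambda_ia_i.$$
Then $\nabla\varphi(x)=O(\theta)$, and consequently $w=O(\theta^{1/2})$. Hoffman's lemma [6], applied to the fixed linear system describing $\Lambda$ in Proposition 2.1, gives
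$$\operatorname{dist}(\lambda,\Lambda)=O(\theta+\|w\|).\tag{5.2}$$

*Step 3. The function $\varphi$ is nearly affine on $[u,x]$.* Let $\Pi$ be the orthogonal projector onto $W:=\{z:a_i\cdot z=0,\ i\in J\}$. For $i\in J$, (5.1) yields
$$a_i\cdot d=f_i(x)+O(\|d\|^2)=O(\theta).$$
There are finitely many possible sets $J$, so
$$d-\Pi d=O(\theta).\tag{5.3}$$
Since $\Pi w=0$, we get $w\cdot d=w\cdot(d-\Pi d)=O(\theta^{3/2})$. By convexity,
$$0\le B:=\varphi(x)-\varphi(u)-w\cdot d\le(\nabla\varphi(x)-w)\cdot d=O(\theta^{3/2}).\tag{5.4}$$

*Step 4. The exponent $3/4$.* We use the standard cocoercivity argument. There is a constant $C$ such that, for every unit vector $e$ and $0<y\le1$,
$$\varphi(u)+w\cdot(d-ye)\le\varphi(x-ye)\le\varphi(x)-y\nabla\varphi(x)\cdot e+Cy^2.$$
Thus $\|\nabla\varphi(x)-w\|\le B/y+Cy$. Taking $y=\theta^{3/4}$, we find
$$w=O(\theta^{3/4}).\tag{5.5}$$

*Step 5. The exponent $p$.* Let $H:=\nabla^2\varphi(u)$, and apply Lemma 4.3 with $y=\theta^{1/(1+\alpha)}$. By (2.1) and (5.4), both $B/y$ and $\|d\|y^\alpha$ are $O(\theta^p)$. Therefore
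$$w+Hd=O(\theta^p).\tag{5.6}$$
Applying $\Pi$ and using (5.3), we obtain $\Pi H\Pi d=O(\theta^p)$.

Now use Theorem 4.2 with $z=\Pi d$, choosing one $\gamma$ for the finitely many subspaces $W$. With (5.3) again, it gives
$$\sum_{i\in J}\lambda_i\|H_i(u)d\|=O(\theta^p).$$
The remaining $\lambda_j$ are $O(\theta)$, so (2.2) follows. In particular $Hd=O(\theta^p)$, and (5.6) gives $w=O(\theta^p)$. Combining this with (5.5) and (5.2), we obtain (2.3). □

## 6. Proof of Theorem 2.3

We construct a convex function of $(s,t)$ whose Hessian at the origin is that of $s^2/2$. At a sequence of scales, its graph has an almost flat valley along a slightly rotated line $s=-\varepsilon t$. The rotation takes place at a scale much smaller than the length of the valley, which is what keeps the valley flat. The subscripts $s$ and $t$ denote partial derivatives.

**Lemma 6.1.** *There exist $\Phi,\Psi\in C^\infty(\mathbb R^2)$, constants $c,c'$, and $\varepsilon_0\in(0,1]$ such that:*

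(a) *$\Phi$ and $\Psi$ vanish on the disc of center $0$ and radius $1/2$, and their derivatives of orders two and three are bounded;*

(b) *$\Phi(s,t)=st+ct+c'$ and $\Psi(s,t)=t^2/2$ for $t\ge3$;*

(c) *$G:=s^2/2+\varepsilon\Phi+\varepsilon^2\Psi$ is convex for $0<\varepsilon\le\varepsilon_0$.*

**Proof.** Take $\chi\in C^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $a(s):=s(1-\chi(s))$. Choose smooth functions $h$ and $\psi$, both vanishing on $[-1/2,1/2]$, such that:

- $h\ge|a'|$ everywhere, and $h$ is constant for $|s|\ge1$;
- $\psi''\ge0$ everywhere, $\psi''=0$ for $|t|\ge3$, and
$$\psi''(t)\ge1+\sup_\tau|\tau\chi(\tau)|\cdot\sup_\tau|(\tau\chi(\tau))''|\qquad\text{for }1\le|t|\le2.$$

Define
$$\Phi:=st\big(1-\chi(s)\chi(t)\big)+\psi(t),\qquad\Psi:=\tfrac12t^2+t^2\chi(t)\big(h(s)^2-\tfrac12\big).$$
Properties (a) and (b) are clear. For (c), we check in three regions that $\nabla^2G$ is positive semidefinite when $\varepsilon$ is small. All estimates are uniform in $s$.

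If $|t|>2$, then $G=\frac12(s+\varepsilon t)^2+\varepsilon\psi(t)$, a sum of convex functions.

If $1\le|t|\le2$, then $\Phi_{tt}\ge1$. Hence $G_{ss}=1+O(\varepsilon)$, $G_{st}=O(\varepsilon)$ and $G_{tt}\ge\varepsilon-O(\varepsilon^2)$, so the Hessian is positive definite.

If $|t|<1$, then $G=s^2/2+\varepsilon a(s)t+\varepsilon\psi(t)+\varepsilon^2h(s)^2t^2$. Hence
$$G_{ss}=1+O(\varepsilon),\qquad|G_{st}|=|\varepsilon a'+4\varepsilon^2hh't|\le\varepsilon h\,(1+O(\varepsilon)),\qquad G_{tt}\ge2\varepsilon^2h^2,$$
and the determinant is nonnegative. □

**Proposition 6.2.** *Let $0<\alpha<1$. There exist a strictly convex function $g\in C^{2,\alpha}(\mathbb R^2)$ and a sequence $t_k\downarrow0$ such that*
$$g(0)=0,\qquad\nabla g(0)=0,\qquad\nabla^2g(0)=\operatorname{diag}(1,0),$$
*and, with $\varepsilon_k:=t_k^{2\alpha/(1+\alpha)}$,*
$$\nabla g(s,t_k)=(s+\varepsilon_kt_k)\,(1,\varepsilon_k)+O(t_k^2)\quad\text{uniformly for }|s|\le t_k.\tag{6.1}$$

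**Proof.** *Step 1. Definition.* Let $C$ bound both the norm and the Lipschitz constant of $\nabla^2(\Phi+\varepsilon\Psi)$ for $0\le\varepsilon\le1$. Given $\rho_k>0$, put $\varepsilon_k:=\rho_k^\alpha$ and $t_k:=\rho_k^{(1+\alpha)/2}$. Choose the $\rho_k$ successively, so small that
$$\varepsilon_1\le\varepsilon_0,\qquad4\rho_k\le t_k,\qquad4t_{k+1}\le\rho_k,\qquad2C\varepsilon_{k+1}\le\rho_k.$$
The second condition can be met because $\alpha<1$. These conditions imply
$$\rho_{k+1}\le\rho_k/16,\qquad C\sum_{j>k}\varepsilon_j\le\rho_k.\tag{6.2}$$
For $x=(s,t)$, define
$$g_k(x):=\rho_k^2\,(\varepsilon_k\Phi+\varepsilon_k^2\Psi)(x/\rho_k),\qquad g(x):=\tfrac12s^2+\|x\|^3+\sum_{k\ge1}g_k(x).$$

*Step 2. Smoothness.* The function $g_k$ vanishes for $\|x\|\le\rho_k/2$, and $\|\nabla^2g_k\|\le C\varepsilon_k$. So the series converges in $C^2$ on bounded sets, and $g$ has the stated derivatives at $0$.

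If $\|x-x'\|=\delta>0$, then
$$\sum_k\|\nabla^2g_k(x)-\nabla^2g_k(x')\|\le2C\sum_{\rho_k\le\delta}\rho_k^\alpha+C\delta\sum_{\rho_k>\delta}\rho_k^{\alpha-1}=O(\delta^\alpha).$$
Indeed, by (6.2) and $0<\alpha<1$, both sums are dominated by geometric series. As $\|x\|^3$ is $C^{2,1}$, the function $g$ is $C^{2,\alpha}$.

*Step 3. Convexity.* Let $x\ne0$, and let $k$ be the least index with $\rho_k/2<\|x\|$. At $x$, the Hessians of the $g_j$ with $j<k$ vanish. The Hessian of $s^2/2+g_k$ is positive semidefinite by Lemma 6.1(c). The Hessians of the $g_j$ with $j>k$ have total norm at most $\rho_k<2\|x\|$.

Since the Hessian of $\|x\|^3$ dominates $3\|x\|\operatorname{Id}$, we obtain $\nabla^2g(x)\succeq\|x\|\operatorname{Id}$. Thus $g$ is strictly convex.

*Step 4. The gradient.* Let $x=(s,t_k)$ with $|s|\le t_k$. Then $\|x\|<2t_k$, so the $g_j$ with $j<k$ vanish near $x$. The gradients of $\|x\|^3$ and of $\sum_{j>k}g_j$ have norms at most $3\|x\|^2$ and $\rho_k\|x\|$. Both bounds are $O(t_k^2)$.

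Finally, $t_k>3\rho_k$, so near $x$ Lemma 6.1(b) gives
$$\tfrac12s^2+g_k=\tfrac12(s+\varepsilon_kt)^2+c\,\varepsilon_k\rho_k\,t+\text{const}.$$
As $\varepsilon_k\rho_k=t_k^2$, (6.1) follows. □

We now prove Theorem 2.3, discarding finitely many $k$ when necessary. We shall use
$$\varepsilon_kt_k=t_k^{2p(\alpha)},\qquad t_k^2=o(\varepsilon_kt_k),\qquad0\le g(x)\le\nabla g(x)\cdot x.\tag{6.3}$$

**Proof of (i).** We have $p(1/3)=3/4$, and $C^{2,1/3}\subset C^{2,\alpha}$ for $\alpha\le1/3$. It therefore suffices to treat $1/3\le\alpha<1$. In this range $q(\alpha)=p(\alpha)$ and $\varepsilon_k^2\le t_k$, so (6.1) gives
$$g_s(s,t_k)=\varepsilon_kt_k+O(t_k^2),\qquad g_t(s,t_k)=O(t_k^2)\qquad\text{for }|s|\le t_k^2.\tag{6.4}$$
With a constant $R>0$ to be fixed below, minimize
$$\max\{s+g(s,t),\ \ s+t^2-\theta,\ \ -s\}-R\theta t.\tag{6.5}$$
At $\theta=0$ this function dominates $\max\{|s|,t^2/2\}$ and vanishes at the origin. Hence $S=\{0\}$, (QGC) holds, and $\Lambda=\{\lambda\in\mathcal S^3:\lambda_3=1/2\}$.

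By (6.3) and (6.4), $0\le g(s,t_k)=O(t_k^3)$ for $|s|\le t_k^2$. The equation $2s+g(s,t_k)=0$ thus has a root $s_k\in[-t_k^2,0]$. Put
$$x^k:=(s_k,t_k),\qquad\theta_k:=t_k^2-g(x^k).$$
Then $\theta_k\le t_k^2$ and $\theta_k\sim t_k^2$. For $\theta=\theta_k$, all three functions in (6.5) are active at $x^k$. Neither $x^k$ nor $\theta_k$ depends on $R$, so (6.4) allows us to fix $R$ with $|g_t(x^k)|\le R\theta_k$ for all $k$.

After elimination of $\lambda_3=1-\lambda_1-\lambda_2$, the multiplier equations at $x^k$ read
$$\big(2+g_s(x^k)\big)\lambda_1+2\lambda_2=1,\qquad\frac{g_t(x^k)}{t_k}\,\lambda_1+2\lambda_2=\frac{R\theta_k}{t_k}.\tag{6.6}$$
This system tends to the nonsingular system $2\lambda_1+2\lambda_2=1$, $2\lambda_2=0$. It therefore determines a unique $\lambda^k$, and $\lambda^k\to(1/2,0,1/2)$. The choice of $R$ gives $\lambda_2^k\ge0$, so $\lambda^k\in\mathcal S^3$.

By convexity, $x^k$ solves (6.5). It is the only solution, because every solution minimizes the Lagrangian associated with $\lambda^k$, which is strictly convex. The first equation of (6.6) now yields
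$$\operatorname{dist}(\lambda^k,\Lambda)\ge\lambda_3^k-\tfrac12=\tfrac12\lambda_1^k\,g_s(x^k)\sim\tfrac14\varepsilon_kt_k\sim\tfrac14\theta_k^{p(\alpha)}.$$
This proves (i).

**Proof of (ii).** Let $0<\alpha<1$, and minimize over $(s,t,z)\in\mathbb R^3$ the function
$$\max\{z+g(s,t),\ \ z+t^2-\theta,\ \ -z\}-R\theta t.$$
At $\theta=0$ it dominates $|z|$, $t^2/2$ and $g/2=s^2/4+o(s^2+t^2)$. So $S=\{0\}$ and (QGC) holds.

By (6.1) and (6.3), $g_s(\cdot,t_k)$ changes sign on $[-t_k,0]$. At its zero $s_k$, the same relations give
$$s_k=-\varepsilon_kt_k+O(t_k^2),\qquad g_t(s_k,t_k)=O(t_k^2),\qquad g(s_k,t_k)=O(t_k^3).$$
Put $x^k:=(s_k,t_k,-g(s_k,t_k)/2)$ and $\theta_k:=t_k^2-g(s_k,t_k)$, and choose $R$ as before.

The three functions are active at $x^k$, and the multiplier equations are (6.6) with $g_s=0$. Hence $x^k$ is a solution, with a unique multiplier $\lambda^k\to(1/2,0,1/2)$. Strict convexity of the Lagrangian in $(s,t)$ determines these two coordinates of any solution, and they in turn determine $z$. Finally,
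$$\|\nabla_x^2\mathcal L(0,\lambda^k)x^k\|\ge\lambda_1^k|s_k|\sim\tfrac12\theta_k^{p(\alpha)}.$$
The theorem is proved. □

## 7. Constrained optimization

We turn to the problem
$$\min f_0(x);\qquad f_i(x)\le0,\quad i=1,\dots,m,\tag{P}$$
with optimal value normalized to $0$. Let $S$ be its set of solutions and $\Lambda_1\subset\mathbb R_+^m$ its set of ordinary Lagrange multipliers. Then $S$ is also the set of minima of $f:=\max_{0\le i\le m}f_i$.

As in [1], *generalized quadratic growth* means that this $f$ satisfies (QGC). Under the Slater condition, $\Lambda_1$ is nonempty, and generalized quadratic growth follows from quadratic growth of $f_0$ on the feasible set (see the proof of [1, Theorem 6.1]).

For $\mu\ge0$, the usual residual of the optimality system is
$$\sigma(x,\mu):=\Big\|\nabla f_0(x)+\sum_{i=1}^m\mu_i\nabla f_i(x)\Big\|+\max_{1\le i\le m}\big|\min\{\mu_i,-f_i(x)\}\big|.$$

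**Theorem 7.1.** *Let $f_0,\dots,f_m$ be convex and of class $C^{2,\alpha}$, $0\le\alpha\le1$. Assume that $S$ is nonempty and compact, that $\Lambda_1\ne\emptyset$, and that generalized quadratic growth holds. Then for every bounded set $D\subset\mathbb R^n\times\mathbb R^m_+$ there exists $K$ such that*
$$\operatorname{dist}(\mu,\Lambda_1)\le K\,\sigma(x,\mu)^{q(\alpha)},\qquad\forall(x,\mu)\in D.$$
*For every $\alpha$ the exponent is the best possible, even among problems satisfying the Slater condition.*

**Proof.** Since $D$ is bounded, and $\sigma=0$ implies $\mu\in\Lambda_1$, it is enough to consider small $\sigma=\sigma(x,\mu)>0$.

Define $\mu'$ by replacing with $0$ the components of $\mu$ that do not exceed $\sigma$. Then $f_i(x)\le\sigma$ for all $i\ge1$, and $|f_i(x)|\le\sigma$ when $\mu_i'>0$. The convex function $f_0+\sum_i\mu_i'f_i$ has gradient $O(\sigma)$ at $x$ and is nonpositive on $S$. Hence $f_0(x)\le O(\sigma)$. A fixed $\bar\mu\in\Lambda_1$ gives the opposite bound
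$$f_0(x)\ge-\sum_i\bar\mu_if_i(x)\ge-O(\sigma).$$

Consequently $x$ and $\lambda:=(1,\mu')/(1+\sum_i\mu_i')$ form an $O(\sigma)$-stationary pair for $f$. By Theorem 2.2, $f$ has a multiplier $\hat\lambda$ with $\lambda-\hat\lambda=O(\sigma^{q(\alpha)})$. Since $D$ is bounded, $\lambda_0$ is bounded away from zero, and for small $\sigma$ so is $\hat\lambda_0$. The vector $(\hat\lambda_i/\hat\lambda_0)_{i\ge1}$ then belongs to $\Lambda_1$ and lies within $O(\sigma^{q(\alpha)})$ of $\mu$.

For the last assertion, take the functions $f_i$ of Theorem 2.3(i), or the functions $\pm x$ if $\alpha=1$. Consider the problem of minimizing $z$ subject to $f_i(x)-z\le0$. It satisfies the Slater and growth conditions, and $\Lambda_1=\Lambda$. At the point $(x^k,\max_if_i(x^k))$, with $\mu=\lambda^k$, the residual is $O(\theta_k)$, whereas $\operatorname{dist}(\lambda^k,\Lambda_1)$ is at least a positive multiple of $\theta_k^{q(\alpha)}$. □
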